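# Sharp Deterministic Complexity of Multi-Block Proximal Splitting with Adaptive Update Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many block subproblems a deterministic splitting method must solve, in the worst case over all dimensions, for a linearly constrained convex program with $m\ge2$ separable blocks. The method may choose each block, scalar penalty and proximal center as an arbitrary function of all earlier answers.

Suppose that a multiplier has norm at most $R$ and that every block starts within distance $D$ of a solution, measured through its constraint matrix. Then reducing the objective error plus $R$ times the constraint violation to $\varepsilon$ takes $m\sqrt{(m^2-1)/12}\,RD/\varepsilon$ solves, up to an additive error of at most $2m$. Suppose instead that the constraint matrices are identities and that the blocks share smoothness and strong convexity constants with ratio $\kappa>1$. Then the best linear rate per solve is exactly $e^{-\theta}$, where
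$$\frac{\sinh m\theta}{m\sinh\theta}=\frac{\kappa+1}{\kappa-1}.$$
A cyclic parameterized proximal algorithm attains both limits, with modified first and last sweeps in the first case. The results carry over to Lipschitz and to smooth strongly convex finite sums with proximal oracles.

**Keywords** Separable convex programming · Proximal point algorithm · Oracle complexity · Adaptive block selection

**Mathematics Subject Classification** 90C25 · 90C60 · 65K05

## 1 Introduction

We study the limits of splitting methods for the problem
$$\min\ \phi(x):=\sum_{i=1}^m f_i(x_i)\quad\text{s.t.}\quad r(x):=\sum_{i=1}^mA_ix_i-c=0,\tag{1}$$
where $m\ge2$, $c\in\mathbb R^l$, each $A_i$ has full column rank, and each $f_i$ is closed, proper and convex. A constraint $x_i\in\mathcal X_i$ is included in $f_i$ as an indicator function. A splitting method accesses $f_i$ through *block solves*
$$(i,\beta,v)\ \longmapsto\ \arg\min_x\Big\{f_i(x)+\frac\beta2\|A_ix-v\|^2\Big\},\qquad\beta>0,\ v\in\mathbb R^l.\tag{2}$$

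For $m=2$, the Alternating Direction Method of Multipliers (ADMM) is an instance of the Proximal Point Algorithm (PPA) [10], and other proximal matrices give other methods built from (2) [12]. Bai, Zhang and Li [1] introduced a five-parameter proximal matrix and observed that, after tuning, it can outperform ADMM. They left open which parameters are best, and suggested an extension to more blocks. For $m\ge3$ the direct extension of ADMM may diverge [6], but large convergent families are known [3, 5, 13], and their parameters can be designed by semidefinite programming [2]. This raises the question of how much any choice of parameters, memory and update order can achieve.

Exact answers are known when a single map is queried: a gradient [9], a nonexpansive map [15], or a fixed linearized ADMM map [7]. For two proximal maps, see [4, 11] for tuned Peaceman–Rachford rates, and the account in [17] of a sharp leading constant with one strongly convex summand. With three or more blocks, a method can also decide from its observations which block to solve next.

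The closest work that allows this is by Woodworth and Srebro [16]. For deterministic minimization of an average of $m$ functions with proximal oracles, they proved lower bounds of order $mRD/\varepsilon$ in the Lipschitz case and $m\sqrt\kappa\log(1/\varepsilon)$ in the smooth strongly convex case. Their adversary waits until half of the functions have been queried and hides the next piece of the instance in the other half. This gives the order of magnitude, but neither the leading constant nor the linear rate.

Our main contribution is a pair of sharp lower bounds that hold for every deterministic method based on (2), when the blocks obey common bounds and the dimension is unrestricted.

- For convex blocks, Theorem 3 determines the complexity to within three sweeps through the blocks.
- For smooth strongly convex blocks with $A_i=I$, Theorem 4 gives the exact linear rate for every $m\ge2$ and $\kappa>1$.
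- Theorem 5 gives the corresponding sharp forms of the two bounds of [16].

The matching algorithm is cyclic. On these classes, therefore, greedy block selection, adaptive penalties and nonlinear extrapolation improve neither the worst-case leading constant nor the rate. To our knowledge, sharp bounds of this kind were not previously available for adaptive orders with $m\ge3$.

Section 2 fixes the model. Section 3 develops the algorithm, proves the lower bounds and treats finite sums. Section 4 discusses the scope of the results.

## 2 Preliminaries

A KKT pair of (1) is a pair $(x^*,\lambda^*)$ with $r(x^*)=0$ and $A_i^T\lambda^*\in\partial f_i(x_i^*)$ for all $i$. Given a starting point $x^0$, we consider two classes.

- The class $\mathcal C(R,D)$ consists of the problems having a KKT pair with $\|\lambda^*\|\le R$ and $\|A_i(x_i^0-x_i^*)\|\le D$ for all $i$. The error of an output $\hat x$ is the nonnegative quantity $\phi(\hat x)-\phi(x^*)+R\|r(\hat x)\|$.
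- In the class $\mathcal S(\mu,L,D)$, where $0<\mu<L$, we have $A_i=I$, and each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Moreover, $\|\lambda^*\|\le\mu D$ and $\|x_i^0-x_i^*\|\le D$ for all $i$. The error is $\max_i\|\hat x_i-x_i^*\|$.

A *deterministic method* is given the $A_i$, $c$, $x^0$, the class constants and a budget $N$. It makes $N$ calls (2), each returning the minimizer and the value of $f_i$ there. Each triple $(i,\beta,v)$, and the output, may be any function of the data and the earlier answers. Let $E_N(\mathcal C)$ and $E_N(\mathcal S)$ be the infimum over methods of the supremum of the error over the class, in all dimensions.

Put
$$\sigma=\sqrt{\frac{m^2-1}{12}},\qquad\kappa=\frac L\mu,\qquad\nu=\frac12\Big(\frac1\mu+\frac1L\Big),\qquad\delta=\frac12\Big(\frac1\mu-\frac1L\Big).$$
The function
$$S(y)=\frac{\sinh my}{m\sinh y}=\frac1m\sum_{p=1}^me^{(m+1-2p)y}=\frac1m\sum_{p=1}^m\cosh\big((m+1-2p)y\big)\tag{3}$$
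increases strictly from $1$ to $\infty$ on $y>0$. We define $\theta>0$ by $S(\theta)=\nu/\delta=(\kappa+1)/(\kappa-1)$.

For the lower bounds, let $n=N+2m$. An *order* is a sequence of blocks $i_1,\dots,i_n$ that begins and ends with $1,\dots,m$. These two sweeps are fictitious, and the real calls occur at times $m+1,\dots,m+N$. If block $i$ occurs at times $t_1<t_2<\cdots$, its *gaps* are the integer intervals $(0,t_1],(t_1,t_2],\dots$.

Given orthonormal vectors $e_1,\dots,e_n$, write $x[s]=\langle x,e_s\rangle$, and let $x^\perp$ be the component of $x$ orthogonal to all of them. A *causal family* assigns an instance to each order and each such frame, with $A_i=I$, $x^0=0$, and $c$ a fixed linear combination of $e_1,\dots,e_m$. We require that, for $m<t\le m+N$,
$$f_{i_t}(x)=F_t\big(x[1],\dots,x[t]\big)+\widetilde F_t\big(x[t+1],\dots,x[n]\big)+\frac\eta2\|x^\perp\|^2.\tag{4}$$
Here $\eta\ge0$ is fixed, $F_t$ is determined by $i_1,\dots,i_t$, and $\widetilde F_t\ge\widetilde F_t(0)=0$.

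The following lemma adapts the resisting oracle of [14, 16].

**Lemma 1.** *For every causal family and every deterministic method with $N$ calls, the family has a member in dimension $l=2N+3m$ on which the output vectors (at most $m$ in number) are orthogonal to $e_s$ for all $s>N+m$. This remains true if a call also returns $f_i(v)$ and, in a differentiable family, $\nabla f_i(v)$.*

*Proof.* Fix $e_1,\dots,e_m$, and hence $c$. When the method submits $(i,\beta,v)$ at time $t$, set $i_t=i$. Choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and to all centers submitted so far.

All later frame vectors will be orthogonal to $v$, so $v^\perp=v-\sum_{s\le t}v[s]e_s$ is already known. By (4), the minimizer in (2) has zero coordinates beyond $t$. Its first $t$ coordinates are determined by $F_t$, and its remaining component is $\beta v^\perp/(\beta+\eta)$. Thus the answer does not depend on later choices. The same holds for the function values and the gradient.

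After the output is announced, choose the remaining frame vectors orthogonal to all centers and outputs as well. Dimension $n+N+m$ suffices. On the resulting instance, the method reproduces this run. ◇

## 3 Main results

### 3.1 Development of a cyclic parameterized algorithm with convergence

In this subsection the calls are numbered $t=1,2,\dots$, and $i_t\equiv t\pmod m$. Let $\ell_t(j)$ be the largest integer at most $t$ that is congruent to $j$ modulo $m$. The *rank* of block $j$ is $\rho_t(j)=t+1-\ell_t(j)\in\{1,\dots,m\}$. In particular, $\rho_{t-1}(i_t)=m$.

The state is a multiplier together with an allocation of $c$ among the blocks. It lies in
$$\mathcal W=\Big\{w=(\lambda,z_1,\dots,z_m):\ \sum_jz_j=c\Big\}.$$
Let $\mathcal W_0$ be the parallel subspace.

---

**Algorithm 1** (cyclic parameterized proximal algorithm)

1. Choose $d_1,\dots,d_m$ with $\sum_\rho d_\rho=0$ and $d_m<0$. Set $\beta=-1/d_m$.
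2. Initialize $\lambda^0=0$ and $z_j^0=A_jx_j^0-r(x^0)/m$.
3. For $t=1,2,\dots$, with $i=i_t$, compute
$$\begin{aligned}
\tilde x^t&=\arg\min_x\Big\{f_i(x)+\frac\beta2\big\|A_ix-z_i^{t-1}-\lambda^{t-1}/\beta\big\|^2\Big\},\\
\lambda^t&=\lambda^{t-1}-\beta\,(A_i\tilde x^t-z_i^{t-1}),\\
z_j^t&=z_j^{t-1}+d_{\rho_{t-1}(j)}\,(\lambda^t-\lambda^{t-1}),\qquad j=1,\dots,m.
\end{aligned}$$

---

Each step keeps $w^t$ in $\mathcal W$ and gives
$$z_i^t=A_i\tilde x^t,\qquad A_i^T\lambda^t\in\partial f_i(\tilde x^t),\tag{5}$$
$$z_j^t-d_{\rho_{t-1}(j)}\lambda^t=z_j^{t-1}-d_{\rho_{t-1}(j)}\lambda^{t-1}\quad\text{for all }j.\tag{6}$$
Since $z^0$ is the projection of $(A_jx_j^0)_j$ onto $\{\sum_jz_j=c\}$, in both classes we have
$$\sum_j\|z_j^0-A_jx_j^*\|^2\le mD^2.\tag{7}$$

**Remark 1.** For $m=2$, Algorithm 1 is the Peaceman–Rachford method. If $d_\rho=(m+1-2\rho)/(2b)$ with $b>0$, then for $t>m$,
$$b\,A_{i_t}(\tilde x^t-\tilde x^{t-m})=\sum_{j=1}^{m-1}\lambda^{t-j}-\frac{m-1}2(\lambda^t+\lambda^{t-m}).$$
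This is the recursion of the complete-graph splitting of Bredies, Chenchene and Naldi [3], a degenerate PPA, applied to the dual problem with relaxation factor $2$.

For the class $\mathcal C$, we modify the first and last sweeps by the following step. Quadratic forms on $\mathcal W_0$ are understood to have scalar coefficients, acting in the same way on each coordinate of $\mathbb R^l$.

**Lemma 2.** *Let $\alpha>0$, and suppose that $G$ and $G'=G-2\alpha\langle\lambda,z_i\rangle$ are positive semidefinite forms on $\mathcal W_0$. From any $w^-\in\mathcal W$, one solve of block $i$ yields $\tilde x$, $\tilde\lambda$ and $w^+\in\mathcal W$ such that $A_i^T\tilde\lambda\in\partial f_i(\tilde x)$ and*
$$G'(w^+-w)+2\alpha\langle\tilde\lambda-\lambda,A_i\tilde x-z_i\rangle\le G(w^--w)\qquad\forall w\in\mathcal W.\tag{8}$$

*Proof.* In the scalar case, minimizing $G$ with $(\lambda,z_i)$ fixed gives a form $p\lambda^2+2q\lambda z_i+sz_i^2$. Doing the same for $G'$ replaces $q$ by $q-\alpha$. Hence
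$$g:=\sqrt{ps}\ge\max\{|q|,|q-\alpha|\}=|q-\alpha/2|+\alpha/2>0.$$
Put $\beta=\sqrt{s/p}$. Subtracting $\frac\alpha{2\beta}(\lambda+\beta z_i)^2$ from the first form leaves
$$(g-\alpha/2)(\lambda^2/\beta+\beta z_i^2)+2(q-\alpha/2)\lambda z_i\ge0.$$
Thus $G\ge\frac\alpha{2\beta}\|\lambda+\beta z_i\|^2$ in every dimension.

Call (2) with this $\beta$ and $v=z_i^-+\lambda^-/\beta$ to obtain $\tilde x$, and put $\tilde\lambda=\beta(v-A_i\tilde x)$. Then $A_i^T\tilde\lambda\in\partial f_i(\tilde x)$ and $\tilde\lambda+\beta A_i\tilde x=\lambda^-+\beta z_i^-$. The inequality $4\beta\langle y,y'\rangle\le\|y+\beta y'\|^2$ gives
$$2\alpha\langle\tilde\lambda-\lambda,A_i\tilde x-z_i\rangle\le\frac\alpha{2\beta}\|\lambda^--\lambda+\beta(z_i^--z_i)\|^2\le G(w^--w).$$
The last expression minus the first is a known nonnegative quadratic function of $w\in\mathcal W$, with quadratic part $G'$. It therefore has a minimizer $w^+$ and is at least $G'(w^+-w)$. ◇

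Fix $N\ge m$ and set
$$U=N-m+1,\qquad a=\frac{m\sigma D}R,\qquad b=\frac{\sigma R}D,\qquad u_j^t=\min\{\max\{\ell_t(j),0\},U\}.$$
The role of the proximal matrix is played by
$$G_t(w)=a\|\lambda\|^2+b\sum_j\|z_j\|^2-2\sum_ju_j^t\langle\lambda,z_j\rangle,\qquad w\in\mathcal W_0.$$
Let $\bar u^t$ be the mean of the $u_j^t$. Since $ab=m\sigma^2$ and $\sum_jz_j=0$,
$$G_t(w)=b\sum_j\Big\|z_j-\frac{u_j^t-\bar u^t}b\lambda\Big\|^2+\frac{m\sigma^2-\sum_j(u_j^t-\bar u^t)^2}b\,\|\lambda\|^2.\tag{9}$$
The $\ell_t(j)$ are $m$ consecutive integers, so their variance is $\sigma^2$. Truncation does not increase variance, and hence $G_t\ge0$. Moreover, for $1\le t\le N$,
$$G_t=G_{t-1}-2\alpha_t\langle\lambda,z_{i_t}\rangle,\qquad\alpha_t=\min\{t,U\}-\max\{t-m,0\}>0.$$
The weights $\alpha_t$ belonging to each block sum to $U$, because $u_j^0=0$ and $u_j^N=U$.

**Theorem 1.** *Let $N\ge m$. Run Algorithm 1 with $d_\rho=(m+1-2\rho)/(2b)$, replacing the steps with $t<m$ or $t>N-m+2$ by the step of Lemma 2 for $(G,G')=(G_{t-1},G_t)$. Output $\hat x_i=U^{-1}\sum_{t\le N:\,i_t=i}\alpha_t\tilde x^t$. On $\mathcal C(R,D)$,*
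$$\phi(\hat x)-\phi(x^*)+R\|r(\hat x)\|\le\frac{m\sigma RD}{N-m+1}.$$

*Proof.* For $m\le t\le N-m+2$, no $u_j^{t-1}$ is truncated, so (9) reads
$$G_{t-1}(w)=b\sum_j\|z_j-d_{\rho_{t-1}(j)}\lambda\|^2.$$
By (6), $G_{t-1}(w^t-w)=G_{t-1}(w^{t-1}-w)$. Together with (5), this gives (8) with equality and with $\tilde\lambda^t=\lambda^t$. Thus (8) holds at every step. Summing gives, for all $w\in\mathcal W$,
$$\sum_{t=1}^N\alpha_t\langle\tilde\lambda^t-\lambda,A_{i_t}\tilde x^t-z_{i_t}\rangle\le\frac a2\|\lambda\|^2+\frac b2\sum_j\|z_j-z_j^0\|^2.\tag{10}$$

Take $z_j=A_jx_j^*$ and $\|\lambda\|\le R$. By (7), the right side is at most $m\sigma RD$. For $i=i_t$ we have $f_i(\tilde x^t)-f_i(x_i^*)\le\langle\tilde\lambda^t,A_i(\tilde x^t-x_i^*)\rangle$. By convexity, the left side is therefore at least
$$U\big[\phi(\hat x)-\phi(x^*)-\langle\lambda,r(\hat x)\rangle\big].$$
Maximizing over $\lambda$ completes the proof. ◇

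For the class $\mathcal S$ no modified steps are needed.

**Theorem 2.** *On $\mathcal S(\mu,L,D)$, Algorithm 1 with $d_\rho=\nu-\delta e^{(2\rho-m-1)\theta}$ satisfies*
$$\|\tilde x^t-x^*_{i_t}\|\le2\sqrt m\,D\,e^{-\theta(t-m)}\qquad(t\ge1).$$

*Proof.* By (3), $\sum_\rho d_\rho=0$. Since $d_\rho$ is strictly decreasing, $d_m<0$. On $\mathcal W_0$ define
$$H_t(w)=\sum_j\pi_j\big(\|\nu\lambda-z_j\|^2-\delta^2\|\lambda\|^2\big),\qquad\pi_j=e^{2\theta\ell_t(j)}.$$
We claim that
$$H_t(w)=\sum_j\pi_j\|z_j-d_{\rho_t(j)}\lambda\|^2.\tag{11}$$

Put $q_j=e^{(2\rho_t(j)-m-1)\theta}$ and $y_j=\nu\lambda-z_j$. Then $\pi_j=K/q_j$ with $K$ independent of $j$. Also $\sum_jq_j=\sum_jq_j^{-1}=m\nu/\delta$ and $\sum_jy_j=m\nu\lambda$. The right side of (11) equals
$$\sum_j\pi_j\|y_j-\delta q_j\lambda\|^2=\sum_j\pi_j\|y_j\|^2-Km\nu\delta\|\lambda\|^2.$$
Since $Km\nu\delta=\delta^2\sum_j\pi_j$, the claim follows.

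Let $w^*=(\lambda^*,x_1^*,\dots,x_m^*)$ and $i=i_t$. Write $\Delta x=\tilde x^t-x_i^*$ and $\Delta\lambda=\lambda^t-\lambda^*$. The conjugate $f_i^*$ is $1/L$-strongly convex and $1/\mu$-smooth, so $\nu I-\nabla f_i^*$ is $\delta$-Lipschitz. By (5), $\|\nu\Delta\lambda-\Delta x\|\le\delta\|\Delta\lambda\|$.

Passing from $H_{t-1}$ to $H_t$ only increases the weight of block $i$, whose term is nonpositive at $w^t-w^*$. With (6) and (11), this gives
$$H_t(w^t-w^*)\le H_{t-1}(w^t-w^*)=H_{t-1}(w^{t-1}-w^*).$$
The weights in $H_0$ are at most $1$, and $\nu\mu\le1$. Hence (7) gives $H_0(w^0-w^*)\le4mD^2$. Finally, $d_m<0$ and $\langle\Delta x,\Delta\lambda\rangle\ge0$, so
$$e^{2\theta(t-m)}\|\Delta x\|^2\le e^{2\theta(t-m)}\|\Delta x-d_m\Delta\lambda\|^2\le H_{t-1}(w^t-w^*)\le4mD^2.\qquad◇$$

### 3.2 Optimality for convex problems

We return to arbitrary orders as in Section 2, with $n=N+2m$. The solution of our hard instance carries a fixed load through time. The blocks share the load, and each block must be empty whenever it is called. The next lemma shows that no order makes this more expensive than the cyclic one. Put
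$$\Pi=\frac{m\sqrt{m^2-1}}6=\frac{m\sigma}{\sqrt3}.$$

**Lemma 3.** *For every order there are numbers $P_i(t)\ge0$, $0\le t\le n$, such that:*

- *(a) $P_i(t)=0$ if $i_t=i$ or $t\ge N+m+i$;*
- *(b) $P_i(0)=i(m-i)/\sqrt{m^2-1}$;*
- *(c) $\sum_iP_i(t)=\Pi$ for $0\le t\le N+m$;*
- *(d) $\mathcal E_i(P):=\sum_{t=1}^n(P_i(t)-P_i(t-1))^2\le n/3$ for every $i$.*

*Proof.* Extend the order backwards by calling block $i$ at time $i-m$. For $p,q\ge1$ put
$$h(p,q)=\frac{pq}{\sqrt{(p+q)^2-1}}.$$
If $t'<t<t''$, where $t',t''$ are consecutive calls of block $i$, set $Q_i(t)=h(t-t',t''-t)$. At all other times set $Q_i(t)=0$. Then $Q$ satisfies (a) and (b).

Between two calls at distance $g\ge2$, the squared increments of $Q_i$ sum to
$$\frac1{g^2-1}\sum_{p=0}^{g-1}(g-1-2p)^2=\frac g3.$$
For $g=1$ the sum is zero. The first and last calls of each block are $n$ apart, so $Q$ satisfies (d).

We next show that $Q$ carries at least the required load. With $g=p+q$,
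$$\partial_qh=\frac{p(pg-1)}{(g^2-1)^{3/2}}>0,\qquad\partial_p\partial_qh=\frac{pq(2g^2+1)-(g^2-1)}{(g^2-1)^{5/2}}>0,$$
and $\partial_ph>0$ by symmetry.

Fix $0\le t\le N+m$ and consider the $m-1$ blocks other than $i_t$. The times $p$ since their previous calls are distinct positive integers, and so are the times $q$ until their next calls. Replacing each list by $1,\dots,m-1$, in the same relative order, does not increase $\sum h(p,q)$. For $p<p'$ and $q<q'$, the sign of the mixed derivative gives
$$h(p,q)+h(p',q')\ge h(p,q')+h(p',q).$$
The sum is therefore smallest when the lists are oppositely ordered. Thus
$$\sum_iQ_i(t)\ge\sum_{p=1}^{m-1}h(p,m-p)=\Pi,\tag{12}$$
with equality at $t=0$.

It remains to remove the excess in (12) without violating (d) for any block. Let $\Delta=\{y\in\mathbb R^m_+:\sum_iy_i\le\Pi\}$. Let $\mathcal P$ be the compact convex set of arrays that satisfy (a)–(c) and have $P(t)\in\Delta$ for all $t$.

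Given weights $\omega_i>0$ with sum $1$, project each $Q(t)$ onto $\Delta$ in the norm $(\sum_i\omega_iy_i^2)^{1/2}$. The projection has the form
$$P_i(t)=\max\{Q_i(t)-\tau_t/\omega_i,\,0\},\qquad\tau_t\ge0.$$
It preserves zeros, fixes $Q(0)$, and has sum $\Pi$ whenever (12) holds. Hence $P\in\mathcal P$. Projections are nonexpansive, so
$$\sum_i\omega_i\mathcal E_i(P)\le\sum_i\omega_i\mathcal E_i(Q)\le n/3.$$
By continuity, $\min_{\mathcal P}\sum_i\omega_i\mathcal E_i\le n/3$ for every probability vector $\omega$. Each $\mathcal E_i$ is convex, so the minimax theorem gives $\min_{\mathcal P}\max_i\mathcal E_i\le n/3$. ◇

The array $P$ depends on the whole order, including its future. This causes no difficulty, because the instance below involves only the numbers in (b), which are known in advance.

**Theorem 3.** *For $m\ge2$ and $N\ge m$,*
$$\frac{m\sigma RD}{N+2m}\le E_N\big(\mathcal C(R,D)\big)\le\frac{m\sigma RD}{N-m+1}.$$
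*The lower bound also holds for $N<m$.*

*Proof.* The upper bound is Theorem 1. For the lower bound put
$$n_0=N+m,\qquad M=\Pi\sqrt{3/m},\qquad\gamma=D\sqrt{3/(n+m)}.$$
Given an order, let $t_i$ be the last call of block $i$ up to time $n_0$. Take $c=0$, and let $f_i$ be the indicator of the affine subspace $\mathcal X_i$ defined by the following equations:

- $\sum_{s=1}^ix[s]=\gamma P_i(0)$;
- $\sum_{s\in J}x[s]=0$ for every other gap $J\subset(0,n_0]$ of block $i$;
- $\sum_{t_i<s\le n_0}x[s]+Mx[n_0+1]=0$, if $i\ne i_{n_0}$.

The equations involve disjoint sets of coordinates, and only the first can be inhomogeneous. The family is therefore causal, with $\eta=0$.

Define $x_i^*[s]=\gamma(P_i(s-1)-P_i(s))$ for $s\le n_0$, and
$$x_i^*[n_0+1]=\begin{cases}\gamma P_i(n_0)/M,&i\ne i_{n_0},\\-\gamma\Pi/M,&i=i_{n_0}.\end{cases}$$
Let all other components be zero. By (a), $x_i^*\in\mathcal X_i$. By (a) and (c), $\sum_ix_i^*=0$. By (d),
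$$\|x_i^*\|^2\le\gamma^2\big(n/3+\Pi^2/M^2\big)=D^2.$$
Thus $(x^*,0)$ is a KKT pair, and every member of the family lies in $\mathcal C(R,D)$.

Take the member supplied by Lemma 1. If some $\hat x_i\notin\mathcal X_i$, the error is infinite. Otherwise, since $\hat x_i[n_0+1]=0$, adding the equations of $\mathcal X_i$ gives $\sum_{s\le n_0}\hat x_i[s]=\gamma P_i(0)$. The first $n_0$ coordinates of $r(\hat x)$ then sum to $\gamma\Pi$, and
$$R\|r(\hat x)\|\ge\frac{R\gamma\Pi}{\sqrt{n_0}}=\frac{m\sigma RD}{\sqrt{(n-m)(n+m)}}\ge\frac{m\sigma RD}n.\qquad◇$$

**Remark 2.** The least budget that guarantees error $\varepsilon$ lies between $m\sigma RD/\varepsilon-2m$ and $m\sigma RD/\varepsilon+m$. Theorem 1 uses the initial distances only through (7). Hence the same conclusion holds on the larger class defined by $\sum_i\|A_i(x_i^0-x_i^*)\|^2\le mD^2$.

### 3.3 The optimal linear rate

For the class $\mathcal S$ we build a graph while the method runs. Each call adds a matching inside the gap that it ends. Whatever the order, the graph contains many short paths from the initial coordinates to the hidden ones.

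**Lemma 4.** *To every order one can assign matchings $\mathcal M_t$, $m<t\le n$, on the vertex set $\{1,\dots,n\}$ with the following properties.*

- *(a) $\mathcal M_t$ is determined by $i_1,\dots,i_t$ and lies in the gap of block $i_t$ that ends at $t$.*
- *(b) The multigraph formed by these matchings is an edge-disjoint union of paths of types $p=1,\dots,\lfloor m/2\rfloor$. There are $m+1-2p$ paths of type $p$, and together they have at most $n$ edges.*
- *(c) Each path starts at a vertex $s\le m$ and ends at a vertex $s'>N+m+i$ for some block $i$.*

*Proof.* At time $t\ge m$, rank the blocks by their latest calls, giving rank $1$ to $i_t$. A block of rank $\rho$ was last called at a time $\ell\le t-\rho+1$. Call $(\ell,t]$ its *open interval*. The paths will be traced by tokens, subject to the following invariant.

> At time $t$, the block of rank $\rho$ holds exactly one token of each type $p\le\rho/2$. Its tokens occupy distinct vertices of its open interval, and the token of type $p$ is at a vertex at most $t-\rho+1+p$.

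At time $m$, place this token at $m-\rho+1+p$. The invariant then holds.

Suppose that the block called at time $t>m$ had rank $\rho$ at time $t-1$. Its rank becomes $1$, the ranks below $\rho$ increase by one, and the other ranks are unchanged. For each $p\le\rho/2$, perform two operations:

1. Move its token of type $p$ from its current vertex $s_p$ to $t+1-p$, and put the edge $\{s_p,\,t+1-p\}$ into $\mathcal M_t$.
2. Hand this token to the block whose rank rises from $2p-1$ to $2p$.

The old vertices are distinct and satisfy $s_p\le t-\rho+p\le t-\rho/2$. The new vertices are distinct and lie in $(t-\rho/2,\,t]$. Hence $\mathcal M_t$ is a matching in the required gap, which proves (a).

After these operations every block holds the correct types. The bound for an unmoved token remains valid, because time has increased by one and its holder's rank by at most one. Consider the block that receives type $p$. Its rank is $2p$, so its last call was at a time at most $t-2p+1$. Its other tokens, of types $p'<p$, are at vertices at most $t-2p+1+p'<t+1-p$. Thus $t+1-p$ lies in its open interval, carries none of its other tokens, and meets the required bound. The invariant is preserved.

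Type $p$ is held by the ranks $2p,\dots,m$, so there are $m+1-2p$ tokens of that type. At most one of them moves at each time, which proves (b). At time $n$, the open interval of block $i$ is $(N+m+i,\,n]$, which proves (c). ◇

**Theorem 4.** *For $m\ge2$, $\kappa>1$ and $N\ge m$,*
$$\frac D{\kappa^2\sqrt m}\,e^{-\theta(N+2m)}\le E_N\big(\mathcal S(\mu,L,D)\big)\le2\sqrt m\,D\,e^{-\theta(N-2m+1)}.$$
*In particular, $E_N(\mathcal S)^{1/N}\to e^{-\theta}$. The lower bound holds already for quadratic functions.*

*Proof.* For the upper bound, output the last $m$ block solutions in Theorem 2.

For the lower bound, let $T_i$ be the linear map that exchanges $e_s$ and $e_{s'}$ for every edge $\{s,s'\}$ created at a call of block $i$, and fixes the orthogonal complement of these vectors. The gaps of a block are disjoint, so $T_i$ is a symmetric involution. Put
$$f_i(x)=\tfrac12\langle x,(\nu I-\delta T_i)^{-1}x\rangle,\qquad c=\gamma(e_1+\dots+e_m),\qquad\gamma=\sqrt m\,D/\kappa.$$
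The Hessian eigenvalues belong to $\{\mu,L\}$. By Lemma 4(a), the family is causal with $\eta=L$. Its KKT pair is given by
$$\Big(m\nu I-\delta\sum_iT_i\Big)\lambda^*=c,\qquad x_i^*=(\nu I-\delta T_i)\lambda^*.\tag{13}$$
Hence $\|\lambda^*\|\le L\|c\|/m=\mu D$ and $\|x_i^*\|\le\|\lambda^*\|/\mu\le D$. Every member of the family is therefore in $\mathcal S(\mu,L,D)$.

Write $y_s=\lambda^*[s]$. The Neumann series for (13) shows that $y_s\ge0$ for all $s$, and that
$$y_s\ge\frac\gamma{m\nu}\ge\frac{\mu D}{\kappa\sqrt m}\qquad(s\le m).\tag{14}$$
It also shows that $V=\{s:y_s>0\}$ is a union of connected components of the graph. So $V$ contains all the paths of Lemma 4.

Divide the $s$th coordinate of the first equation in (13) by $\delta y_s$, and sum over $s\in V$. This device is familiar from the variational formula of Donsker and Varadhan [8]. Since $c[s]\ge0$, we obtain
$$\sum_{\text{edges }\{s,s'\}}\Big(\frac{y_s}{y_{s'}}+\frac{y_{s'}}{y_s}-2\Big)\le m\Big(\frac\nu\delta-1\Big)|V|\le mn\big(S(\theta)-1\big),\tag{15}$$
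where edges are counted with multiplicity. Each summand equals $\psi(|\log y_s-\log y_{s'}|)$, where $\psi(u)=2(\cosh u-1)$.

Let $s_*$ maximize $y_s$ among the terminal vertices of the paths, and put
$$\Theta=\log\big(\min_{s\le m}y_s\big)-\log y_{s_*}.$$
We claim that $\Theta\le n\theta$, and may assume $\Theta>0$. Along each path, $\log y$ falls by at least $\Theta$. The absolute increments on the edges of type $p$ thus sum to at least $(m+1-2p)\Theta$. Pad them with zeros to get $n$ numbers and apply Jensen's inequality. By (3), the left side of (15) is at least
$$n\sum_{p=1}^{\lfloor m/2\rfloor}\psi\Big(\frac{(m+1-2p)\Theta}n\Big)=mn\big(S(\Theta/n)-1\big).$$
Since $S$ is strictly increasing, the claim follows. With (14), it gives
$$\lambda^*[s_*]\ge\frac{\mu D}{\kappa\sqrt m}\,e^{-\theta n}.\tag{16}$$

By Lemma 4(c), $s_*$ exceeds $N+m$ and comes after the last call of some block $i$. Hence $T_ie_{s_*}=e_{s_*}$, and (13) gives $x_i^*[s_*]=\lambda^*[s_*]/L$. On the instance supplied by Lemma 1 we have $\hat x_i[s_*]=0$. The lower bound now follows from (16). ◇

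**Remark 3.** For fixed $m$, we have $\theta\sim1/(\sigma\sqrt\kappa)$ as $\kappa\to\infty$. For comparison, apply tuned Peaceman–Rachford splitting to $\phi$ and the indicator of the constraint. It contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per $m$ solves [11]. In this limit, the best deterministic method needs fewer solves by exactly the factor $m/(2\sigma)$. This factor is $2$ for $m=2$ and decreases to $\sqrt3$ as $m$ grows.

### 3.4 Finite sums with proximal oracles

Consider minimizing $g=\frac1m\sum_ig_i$ over $\mathbb R^l$, where a minimizer $\lambda^*$ satisfies $\|\lambda^*\|\le R$. A call $(i,\beta,v)$ returns $g_i(v)$, the least-norm subgradient of $g_i$ at $v$, and $\operatorname{prox}_{g_i/\beta}(v)$. This is the oracle of [16], in an unconstrained setting. The minimax errors below are again over all deterministic methods and all dimensions.

**Theorem 5.** *Let $m\ge2$ and $N\ge2m$.*

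*(a) If each $g_i$ is convex and $D$-Lipschitz, the minimax value of $g(\hat\lambda)-g(\lambda^*)$ lies between*
$$\frac{\sigma RD}{N+2m}\qquad\text{and}\qquad\frac{\sigma RD}{N-m+1}.$$

*(b) If the $g_i$ have common smoothness and strong convexity constants with ratio $\kappa>1$, the minimax value of $\|\hat\lambda-\lambda^*\|$ lies between*
$$\frac R{\kappa\sqrt m}\,e^{-\theta(N+2m)}\qquad\text{and}\qquad2\kappa\sqrt m\,R\,e^{-\theta(N-2m)}.$$

*Proof.* For the upper bounds take $f_i=g_i^*$, $A_i=I$ and $c=0$. By Moreau's identity, a block solve costs one call.

(a) Run the method of Theorem 1 from $x^0=0$. Inequality (10) holds, and $\tilde x^t\in\partial g_{i_t}(\tilde\lambda^t)$. Put
$$\bar\lambda_i=\frac1U\sum_{t:\,i_t=i}\alpha_t\tilde\lambda^t,\qquad\hat\lambda=\frac1m\sum_i\bar\lambda_i.$$
Take $\lambda=\lambda^*$ in (10) and use convexity. Whenever $\sum_iz_i=0$ and $\sum_i\|z_i\|^2\le mD^2$, we get
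$$\sum_i\big(g_i(\bar\lambda_i)-g_i(\lambda^*)\big)+\sum_i\langle\hat\lambda-\bar\lambda_i,z_i\rangle\le\frac{m\sigma RD}U.$$
Choose $z_i$ proportional to $\hat\lambda-\bar\lambda_i$, with the largest allowed common factor. The second sum becomes
$$\sqrt m\,D\Big(\sum_i\|\hat\lambda-\bar\lambda_i\|^2\Big)^{1/2}\ge D\sum_i\|\hat\lambda-\bar\lambda_i\|\ge\sum_i\big(g_i(\hat\lambda)-g_i(\bar\lambda_i)\big).$$
This proves the upper bound.

For the lower bound, put $\xi=R/\sqrt n$. Let $W_i$ be the affine subspace of vectors whose coordinates equal $\xi$ on the first gap of block $i$ and are constant on each later gap. Take $g_i=D\operatorname{dist}(\cdot,W_i)$. Then $g$ vanishes at $\xi\sum_se_s$, which has norm $R$.

The indicators of the $W_i$ form a causal family. Every answer for $g_i$ is determined by the query and the projection of $v$ onto $W_i$. Lemma 1 therefore gives an instance with $\hat\lambda[s]=0$ for $s>N+m$. With $\gamma=D\sqrt{3/n}$, define
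$$y_i=\gamma\sum_{s=1}^n\big(P_i(s-1)-P_i(s)\big)e_s.$$
By Lemma 3, $\|y_i\|\le D$, and $\langle y_i,\cdot\rangle$ equals $\gamma\xi P_i(0)$ on $W_i$. Moreover, $\sum_iy_i$ is supported on the coordinates $s>N+m$. Hence
$$g(\hat\lambda)\ge\frac1m\sum_i\big(\gamma\xi P_i(0)-\langle y_i,\hat\lambda\rangle\big)=\frac{\gamma\xi\Pi}m=\frac{\sigma RD}n.$$

(b) Write the strong convexity and smoothness constants as $1/L$ and $1/\mu$, and put $D=R/\mu$. Spend $m$ calls on $x_i^0=\nabla g_i(0)$. The resulting problem (1) lies in $\mathcal S(\mu,L,D)$. Since $\|\lambda^t-\lambda^*\|\le L\|\tilde x^t-x_{i_t}^*\|$, Theorem 2 with $t=N-m$ gives the upper bound.

For the lower bound, take $T_i$ and $c$ from Theorem 4 and set
$$g_i(\lambda)=\tfrac12\langle\lambda,(\nu I-\delta T_i)\lambda\rangle-\tfrac1m\langle c,\lambda\rangle.$$
These functions form a causal family, and the minimizer of $g$ is the vector $\lambda^*$ in (13). Lemma 1 and (16) complete the proof. ◇

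## 4 Conclusion and discussion

On the two classes studied here, we have found the limit of what tuning and extending proximal splitting methods can achieve deterministically. For convex blocks, the complexity is $m\sigma RD/\varepsilon$ up to an additive $2m$. For smooth strongly convex blocks with $A_i=I$, the optimal rate is $e^{-\theta}$ per solve. In both cases a cyclic method is optimal among all methods based on (2), including those that choose their blocks adaptively.

The bounds concern worst cases, and the hard instances have dimension $2N+3m$. They are consistent with the gains from tuning that are observed on particular problems [1]. Determinism is essential, since randomized methods have a better dependence on $m$ [16]. The theorems also do not cover block-dependent bounds, matrix-valued penalties, or the parallel running time of simultaneous solves.
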